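# Spiders on a Snowflake: Determinacy without Self-Joins Is Undecidable, and TOWER-Complete on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that conjunctive query determinacy is undecidable even when neither the query nor the views contain a self-join, and we locate the border of decidability. Fix a schema, and allow trees of new relations to be attached to it. For project-join queries and views, determinacy is TOWER-complete if the schema is β-acyclic and undecidable otherwise. If the views may be arbitrary self-join-free conjunctive queries, the same dichotomy holds with Berge-acyclicity. The results concern queries without constants, under set semantics, and hold for both finite and unrestricted databases.

## I. Introduction

The owner of a database publishes a few views. Each is made by joining some tables and dropping some columns, and none uses a table twice. Do the views give away the answer to one more query of the same kind? This is the self-join-free case of the following problem.

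> **Determinacy.** We are given a finite set $\mathcal V$ of conjunctive queries (CQs), called views, and a CQ $Q$. Do every two databases that agree on all the views also agree on $Q$?

A *schema* lists relations together with their attributes. A *project-join query* is a projection of the natural join of some of these relations. A fixed schema has only finitely many such queries, so we let it grow. A *snowflake extension* of a schema is obtained by repeatedly adding a unary or binary relation that shares exactly one attribute with the schema built so far. This never creates a cycle. Our main result is:

**Theorem 1.** *Fix a nonempty schema $H$. Consider determinacy for inputs consisting of a snowflake extension of $H$, a project-join query over it, and views over it.*

*(a) For project-join views, the problem is TOWER-complete if $H$ is β-acyclic, and undecidable otherwise.*

*(b) For arbitrary self-join-free CQ views, the problem is TOWER-complete if $H$ is Berge-acyclic, and undecidable otherwise.*

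*Both claims hold for finite and for unrestricted databases. The lower bounds hold for Boolean queries.*

So one triangle $R(A,B),S(B,C),T(C,A)$, with trees attached, makes project-join determinacy undecidable. The usual α-acyclicity is no protection: if a relation $U(A,B,C)$ is added to the triangle, the query and all the views in our reduction are α-acyclic. The schema $R(A,B),S(A,B)$ separates (a) from (b).

The upper bounds do not need $H$ to be fixed. They follow from a theorem that also permits some self-joins. Put $\mathrm{tower}(1)=2$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$.

**Theorem 2.** *Let $Q$ be a β-acyclic CQ. Suppose that every homomorphism from a connected component of the body of a view in $\mathcal V$ to the body of $Q$ is injective. If $\mathcal V$ does not determine $Q$, then two databases with at most $\mathrm{tower}(O(|Q|))$ elements witness this.*

The study of determinacy began without self-joins. Larson and Yang [LY85] treated a single self-join-free view, with selections. Later, decidability was proved for views with one free variable [NSV10] and for path views [A11, P11]. Zhang, Panda, Sagiv and Shenker [ZPSS24], motivated by access control, proved it for self-join-free queries and views that select and project but do not join. They name the absence of joins as the limitation of their result.

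On the negative side, Gogacz and Marcinkowski showed that determinacy of general CQs is undecidable [GM15]. Each of their views contains two copies of a pattern called a spider, so self-joins are built into the reduction. Undecidability is also known for unions of path queries [GMO19]; see [M20] for an overview. To our knowledge, no undecidability result was known for self-join-free CQs.

We take the green and red databases, and the spiders, from [GM15]. We use them to simulate general equations between marked patterns, and we replace the analysis of the chase by explicit countermodels. Two other ingredients adapt classical ideas: random structures with an extension property [F76], and nested counters [S74].

### A. Finite vs. unrestricted case

In *finite* determinacy only finite databases count. For general CQs this notion differs from the unrestricted one, and its undecidability required a separate paper [GM16]. Our reduction handles both at once, so Theorem 1 implies the undecidability theorems of [GM15] and [GM16] without using them.

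Under the hypothesis of Theorem 2 the two notions coincide. Unrestricted determinacy yields a first-order rewriting [NSV10], so under that hypothesis finite determinacy does too.

> **OUTLINE.** Sections III and IV develop a tool for lower bounds. Section V proves undecidability, Section VI the upper bounds, and Section VII TOWER-hardness.

## II. Preliminaries

### A. Basic notions

Queries have no constants, and relations have positive arity. A conjunction of atoms is *self-join-free* if no relation name occurs in it twice. A *match* of a conjunction $\varphi$ is an assignment satisfying it. We write $\pi_X\varphi$ for the CQ with body $\varphi$ and free variables $X$.

A schema $H$ is a finite set of relation names, each name $R$ having a set $\mathrm{att}(R)$ of attributes. Attributes also serve as variables. Thus $R$ denotes the atom whose arguments are its attributes, and $S\subseteq H$ denotes the conjunction of its members, their *natural join*. The project-join queries are the queries $\pi_XS$.

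### B. Cycles

A *cycle* is a sequence $A_0,R_0,\dots,A_{n-1},R_{n-1}$ of distinct attributes and distinct relations, with $n\ge2$ and $A_i,A_{i+1}\in\mathrm{att}(R_i)$. Indices are taken modulo $n$. It is a *β-cycle* if $n\ge3$ and no $R_i$ contains a further $A_j$.

A schema is *Berge-acyclic* if it has no cycle, and *β-acyclic* if it has no β-cycle [F83]. The same terms apply to a CQ, with atoms as relations and variables as attributes. For Berge-acyclicity of a CQ we also require that no atom repeats a variable.

We use the following fact [BK80, BB16]. The attributes of a β-acyclic schema can be ordered as $A_1,\dots,A_n$ so that, for each $i$, the sets
$$\mathrm{att}(R)\cap\{A_i,\dots,A_n\}\qquad\text{with }A_i\in\mathrm{att}(R)$$
form a chain under inclusion.

### C. Two sources of hardness

An instance of the *word problem* consists of a finite alphabet $\Gamma$, premises $ab=c$ with $a,b,c\in\Gamma$, and letters $s,t\in\Gamma$. It is undecidable whether the premises imply $s=t$ in all semigroups [P47]. The same is true for finite semigroups [G66]. Arbitrary word equations are brought to this form by naming prefixes with letters.

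TOWER is the class of problems decidable in time $\mathrm{tower}(f(n))$ for some elementary $f$. Hardness refers to elementary reductions. The following problem is TOWER-hard [S16, Sections 2.3.2 and 4.1]: given $k$ in unary and a deterministic Minsky machine whose counters start at zero and stay below $\mathrm{tower}(k)$, decide whether it halts.

## III. Marks and Equations

Fix a connected schema $H$. A *mark* is a new unary relation symbol assigned to an attribute, called its *sort*. A *marked database* interprets $H$ and finitely many marks.

**Definition 3.** An *equation* has the form $\varphi:\alpha\equiv_X\beta$, where:

- $\varphi$ is a connected self-join-free conjunction over $H$. Each of its variables occurs only in columns of one attribute, its sort.
- $X$ is a set of variables of $\varphi$. A variable outside $X$ is the only variable of its sort.
- $\alpha$ and $\beta$ are conjunctions of marks, applied to variables of $\varphi$ of the right sorts. No mark is applied to two different variables in $\alpha\wedge\beta$.

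The equation *holds* if $\pi_X(\varphi\wedge\alpha)$ and $\pi_X(\varphi\wedge\beta)$ have the same answers. It is *natural* if $\varphi$ is a natural join. A *rule* $\varphi:\alpha\to\gamma$ is the equation $\varphi:\alpha\equiv_X\alpha\wedge\gamma$ with all variables in $X$.

Since every variable has one sort, we may assume that different attributes have disjoint sets of values in a marked database.

Let $\mathcal E$ be a finite set of equations, and let $\sigma,\tau$ be conjunctions of marks on attributes. We say that $\sigma$ *leads to* $\tau$ if every model of $\mathcal E$ with a match of $H\wedge\sigma$ has a match of $H\wedge\tau$. The two matches may differ. Restricting to finite models defines *finitely leads to*.

**Lemma 4.** *From $H,\mathcal E,\sigma,\tau$ one can compute, in polynomial time, a snowflake extension $H^+$ of $H$ and self-join-free views $\mathcal V$ such that $\mathcal V$ (finitely) determines $Q=\pi_\emptyset H^+$ if and only if $\sigma$ (finitely) leads to $\tau$. If all equations are natural, all views are project-join queries.*

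For a disconnected schema we apply the lemma to one component, add the remaining relations to the body of $Q$, and publish each of them as a view. This does not change the answer. So for the lower bounds of Theorem 1 we may assume that $H$ is connected.

## IV. Spiders That Enforce Equations

This section proves Lemma 4. We first add to $\sigma$ a fresh mark $\mathrm{Start}$ that occurs nowhere else. This does not affect whether $\sigma$ (finitely) leads to $\tau$. For a conjunction $\alpha$ of marks, let $\alpha(P)$ be $1$ if $P$ occurs in $\alpha$, and $0$ otherwise.

### A. The spiders and the views

Each mark $P$, of sort $A$, gets two *spiders*. A spider $S$ has a *head* $h$ and four *knees* $k_j$, one for each *leg* $j\in\{u_0,u_1,d_0,d_1\}$. Its relations are
$$N(A,h),\qquad T_j(h,k_j),\qquad C(h),\qquad C_j(k_j).$$
Apart from $A$, all these attributes and relations are new and private to $S$. We call $C$ and the $C_j$ *color relations*. Adding all the spiders to $H$ gives $H^+$.

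To *cut* leg $j$ is to omit the atom $C_j(k_j)$ and make $k_j$ a free variable. For $a,b\in\{0,1\}$, let $S^a_b(v)$ be the conjunction of the atoms of $S$, with $v$ in place of $A$ and with $u_a,d_b$ cut. In $S^a(v)$ only $u_a$ is cut, and in $S_b(v)$ only $d_b$. We write $P^a_b(v)$, $P^a(v)$ and $P_b(v)$ for the corresponding conjunctions over both spiders of $P$.

There are four kinds of views. Cut knees are always free.

**(V1)** Every relation of $H^+$ that is not a color relation.

**(V2)** For every mark, with spiders $S,\tilde S$ in either order, and with $A$ free:
$$S^0_0(A),\qquad S^1_1(A),\qquad S^1_0(A)\wedge\tilde S^1_1(A).$$

**(V3)** For every equation $\varphi:\alpha\equiv_X\beta$, with $X$ free:
$$\varphi\wedge\bigwedge_P P^{\alpha(P)}_{\beta(P)}(v_P).$$
Here $P$ ranges over the marks that occur in $\alpha\wedge\beta$ or have the sort of a variable outside $X$. The variable concerned is $v_P$, which is unique by Definition 3.

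**(V4)** The *start view* and the *finish view*:
$$H\wedge\bigwedge_P P_{\sigma(P)}(A_P),\qquad H\wedge\bigwedge_P P^{\tau(P)}(A_P).$$
Here $P$ ranges over all marks, $A_P$ is its sort, and only the cut knees are free.

No view uses a spider twice. Hence the views are self-join-free, and they are project-join queries if the equations are natural.

### B. From equations to determinacy

Suppose that $\sigma$ leads to $\tau$. Let a green database $D_G$ and a red database $D_R$ agree on the views, and let $Q$ hold in $D_G$. By symmetry, it suffices to show that $Q$ holds in $D_R$.

By (V1), the databases differ only in their color relations. An *occurrence* of $S$ at a value $x$ is a match of its atoms $N,T_j$ with $A=x$. A head or knee is *green* if it belongs to its color relation in $D_G$, and *red* if it does in $D_R$. It may be both. Define:

- $\mathrm{Green}_a(S,x)$: some occurrence at $x$ has knee $u_a$ red, and the head and other knees green.
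- $\mathrm{Red}_b(S,x)$: some occurrence at $x$ has knee $d_b$ green, and the head and other knees red.

A witness for $\mathrm{Green}_a(S,x)$ is a match of $S^a_b(x)$ in $D_G$ with $u_a$ red and $d_b$ green. Any match of $S^a_b(x')$ in $D_R$ with the same two knees therefore witnesses $\mathrm{Red}_b(S,x')$. In the same way, a witness for $\mathrm{Red}_b(S,x)$ is a match in $D_R$, and any match of $S^a_b(x')$ in $D_G$ with the same two knees witnesses $\mathrm{Green}_a(S,x')$. We call this *transfer*.

Transfer through the view $S^a_a$ shows that $\mathrm{Green}_a(S,x)$ and $\mathrm{Red}_a(S,x)$ are equivalent. When they hold, we say that $S$ *shows $a$ at $x$*. A mark shows $a$ if both its spiders do. By transfer through the last views of (V2), a mark that shows $1$ at $x$ also shows $0$ there.

Call an entry $x$ of a column $A$ *live* if all marks of sort $A$ show $0$ at $x$. Define a marked database $M$ by keeping those tuples of the relations of $H$ whose entries are all live. Let $P(x)$ hold when $P$ shows $1$ at $x$.

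Then $M$ is a model of $\mathcal E$. Indeed, in a match of $\varphi\wedge\alpha$ in $M$, each mark $P$ of the view (V3) shows $\alpha(P)$ at $v_P$. Transfer gives a match of $\varphi$ that agrees with the first on $X$, and in which each such $P$ shows $\beta(P)$. The values outside $X$ are live, because all marks of their sorts occur in the view. So this is a match of $\varphi\wedge\beta$ in $M$. The converse uses transfer from red to green.

A match of $Q$ in $D_G$ gives an answer to the start view whose knees are all green. A match producing this answer in $D_R$ makes every $P$ show $\sigma(P)$. So $M$ has a match of $H\wedge\sigma$, and hence one of $H\wedge\tau$. The latter gives an answer to the finish view in $D_G$ whose knees are all red. A match producing this answer in $D_R$ is a match of $Q$.

If $D_G$ and $D_R$ are finite, so is $M$. The argument therefore covers the finite case too.

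### C. From a countermodel to two databases

Now let $M$ be a model of $\mathcal E$ with a match of $H\wedge\sigma$ and none of $H\wedge\tau$. Let $M'$ have one value for each attribute, one tuple in each relation, and all marks except $\mathrm{Start}$. It is a model of $\mathcal E$ with a match of $H\wedge\tau$ and none of $H\wedge\sigma$. Let $O$ be an unmarked copy of $M'$. Both $D_G$ and $D_R$ interpret $H$ as the disjoint union of $M$, $M'$ and $O$.

Each knee attribute has two values: $0$, which is only green, and $1$, which is only red. Each head attribute has values $c[J]$, where $c\in\{0,1\}$ and $J$ is a set of legs. This head has only the color $c$. Its knees are $1-c$ on the legs in $J$, and $c$ on the others. Thus $c[J]$ matches a spider with cut legs exactly when the database has color $c$ and all legs in $J$ are cut.

The table defines $N$ for a spider of a mark $P$, by listing the heads attached to a value $x$. In the first two rows we use $\ell=0$, and also $\ell=1$ if $P(x)$ holds.

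| $x$ lies in | attached heads | head matching $S^a_b$ in $D_G$ | in $D_R$ | cut knees $(u_a,d_b)$ |
|---|---|---|---|---|
| $M$ | $0[u_\ell],\ 1[d_\ell]$ | $0[u_a]$ | $1[d_b]$ | $(1,0)$ |
| $M'$ | $1[u_\ell],\ 0[d_\ell]$ | $0[d_b]$ | $1[u_a]$ | $(0,1)$ |
| $O$ | $0[\emptyset]$, all $1[u_i,d_j]$ | $0[\emptyset]$ | $1[u_a,d_b]$ | $(0,0)$ |

The views (V1) agree by construction. In a view (V3), $\varphi$ is connected, so each of its matches lies in one of the three parts. Within a part, the cut knees have fixed values, the same in both databases. In $M$, the green and red answers on $X$ are those of $\pi_X(\varphi\wedge\alpha)$ and $\pi_X(\varphi\wedge\beta)$, which are equal. In $M'$ the colors are exchanged. In $O$ both databases give the only possible answer.

The views (V2) agree in the same way. On $M$ and $M'$, the first selects all values in both colors, and the other two select the values marked $P$.

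For the start view, a match in $D_G$ lies in $O$ or comes from a match of $H\wedge\sigma$ in $M'$. The latter does not exist. Matches in $D_R$ come from matches of $H\wedge\sigma$ in $M$, which do exist. So in both databases the only answer is the all-zero tuple.

For the finish view, a match in $D_G$ lies in $O$, since $M$ has no match of $H\wedge\tau$. There is a match in $D_R$, and every such match lies in $M'$. Again the only answer is the all-zero tuple.

Finally, $Q$ holds in $D_G$ thanks to $O$. It fails in $D_R$, since no head $1[\emptyset]$ is attached to anything. If $M$ is finite, so are both databases. This proves Lemma 4. ∎

> **OUTLINE.** We can now forget the spiders and their colors. Both lower bounds will be proved by writing equations.

## V. One Cycle Is Enough

Without self-joins, a view cannot go twice around a cycle of the schema. A walk in a database can, and this gives us an unbounded tape. Equations will rewrite the tape two letters at a time.

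### A. Words on a cycle

Take an instance $\Gamma,s,t$ of the word problem. Add four letters $e,\square,\triangleleft,\triangleright$ and consider the productions
$$ab\leftrightarrow ce\ \text{ for each premise }ab=c,\qquad ea\leftrightarrow ae\ \text{ for }a\in\Gamma,$$
$$\square\square\leftrightarrow{\triangleleft}{\triangleright},\qquad {\triangleright}\square\leftrightarrow e{\triangleright},\qquad {\triangleleft}e\leftrightarrow\square s.$$
Identify the enlarged alphabet with a cyclic group $\mathbb Z_k$, so that $\square=0$.

Let $A_0,R_0,\dots,A_{n-1},R_{n-1}$ be a cycle of $H$, chosen to be a β-cycle if there is one. For a β-cycle, let $\varphi_i$ be the natural join $R_{i-1}\wedge R_i$. Otherwise take the same two atoms, with variables renamed so that they share only $A_i$.

In both cases, let $x$ be the variable in column $A_{i-1}$ of $R_{i-1}$, let $y=A_i$, and let $z$ be the variable in column $A_{i+1}$ of $R_i$. These three variables are distinct.

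Introduce marks $\mathrm{Left}^i_p$ and $\mathrm{Right}^i_p$ of sort $A_i$, for $p\in\mathbb Z_k$. We omit the superscript, as the argument determines it. For every $i,p,q$ and every production $ab\leftrightarrow cd$, include the equation over $\varphi_i$
$$\begin{aligned}&\mathrm{Right}_p(x)\wedge\mathrm{Left}_{a-p}(y)\wedge\mathrm{Right}_{b-q}(y)\wedge\mathrm{Left}_q(z)\\ \equiv_X\ &\mathrm{Right}_p(x)\wedge\mathrm{Left}_{c-p}(y)\wedge\mathrm{Right}_{d-q}(y)\wedge\mathrm{Left}_q(z),\end{aligned}\tag{1}$$
where $X$ contains every variable except $y$. This meets Definition 3 even for $n=2$, since $x$ and $z$ carry different marks.

Put $w_0w_1w_2=\square\,t\,{\triangleright}$. For $j=0,1,2$, add a mark $F_j$ of sort $A_j$ and, for every $p$, the rule
$$R_j:\ \mathrm{Right}_p(A_j)\wedge\mathrm{Left}_{w_j-p}(A_{j+1})\wedge F_{j+1}(A_{j+1})\to F_j(A_j),\tag{2}$$
omitting the atom with $F_3$. Finally, let
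$$\sigma=\bigwedge_i\big(\mathrm{Left}_0(A_i)\wedge\mathrm{Right}_0(A_i)\big),\qquad\tau=F_0(A_0).$$

### B. Correctness

**Lemma 5.** *The premises imply $s=t$ in all (finite) semigroups if and only if $\sigma$ (finitely) leads to $\tau$.*

*Proof.* Suppose the implication holds, and take a model with a match $h$ of $H\wedge\sigma$. Call $(u,v)$ an *$i$-edge* if $R_i$ contains the tuple with $A_i=u$, $A_{i+1}=v$, and all other entries given by $h$. This edge *carries* the letter $p+q$ whenever $\mathrm{Right}_p(u)$ and $\mathrm{Left}_q(v)$ hold. Let $\rho_a$ be the set of all edges carrying $a$. Extend $\rho$ to words by composing relations from left to right.

An $(i-1)$-edge followed by an $i$-edge is a match of $\varphi_i$. For a β-cycle this is because the attributes shared by $R_{i-1}$ and $R_i$, other than $A_i$, lie off the cycle. Equation (1) changes only $y$, so $\rho_{ab}=\rho_{cd}$ for every production.

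We claim that $\rho_{se^m}=\rho_{te^m}$ for some $m$. In the unrestricted case, take a derivation of $t$ from $s$ and pad its words to equal length with $e$. In the finite case, choose $l\ge1$ such that $\rho_e^l$ is idempotent, and put $f(a)=\rho_a\rho_e^{2l-1}$ for $a\in\Gamma$. Since $\rho_e$ commutes with these $\rho_a$, each premise $ab=c$ gives
$$f(a)f(b)=\rho_c\rho_e^{4l-1}=f(c).$$
Binary relations on a finite set form a finite semigroup, so $f(s)=f(t)$. This proves the claim.

Consequently, $\rho$ has the same value on all the words
$$\square^{m+3},\quad{\triangleleft}e^{m+1}{\triangleright},\quad\square se^m{\triangleright},\quad\square te^m{\triangleright},\quad\square t{\triangleright}\square^m.$$
Walking around the cycle of $h$ gives a walk from $h(A_0)$ carrying the first word. So some walk from $h(A_0)$ carries the last. The rules (2) put $F_0$ on $h(A_0)$, and $h$ matches $H\wedge\tau$.

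Conversely, take a semigroup in which the premises hold and $s\ne t$. Adjoin an identity $1$, which interprets $e$. Define relations on this monoid by
$$\theta_a=\{(g,ga)\}_g\ \text{ for }a\in\Gamma\cup\{e\},$$
$$\theta_\square=\{(1,1)\},\qquad\theta_\triangleleft=\{(1,s)\},\qquad\theta_\triangleright=\{(s,1)\}.$$
Then $\theta_a\theta_b=\theta_c\theta_d$ for every production, and $\theta_\square\theta_t\theta_\triangleright$ is empty.

Let each $A_i$ have as values the triples $(g,p,q)$, with $g$ in the monoid and $p,q\in\mathbb Z_k$. Mark this triple with $\mathrm{Left}_p$ and $\mathrm{Right}_q$. Attributes off the cycle have one value, and relations off the cycle contain all tuples. Put a tuple into $R_i$ when its entries $(g,p,q)$ in $A_i$ and $(g',p',q')$ in $A_{i+1}$ satisfy $(g,g')\in\theta_{q+p'}$.

For $x=(g,\cdot,p)$ and $z=(g'',q,\cdot)$, the two sides of (1) say that $(g,g'')$ belongs to $\theta_a\theta_b$ and to $\theta_c\theta_d$, respectively. So (1) holds. Put $F_j$ on the triples whose first entry is in the domain of $\theta_{w_j}\cdots\theta_{w_2}$. Then (2) holds and $F_0$ is empty. The triples $(1,0,0)$ give a match of $H\wedge\sigma$. The model is finite if the semigroup is. ∎

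For a β-cycle all the equations are natural. Lemmas 4 and 5 therefore prove both undecidability claims of Theorem 1.

## VI. Shrinking a Counterexample

We now turn to Theorem 2. The main step concerns project-join queries only.

**Lemma 6.** *Let $H$ be β-acyclic, with $m$ relations and $n$ attributes. For any databases $D_G,D_R$ over $H$ there are databases $E_G,E_R$, with at most $\mathrm{tower}(O(m+n))$ elements, such that for all $S\subseteq H$ and $X\subseteq\mathrm{att}(S)$:*

*(i) if $D_G,D_R$ agree on $\pi_XS$, then so do $E_G,E_R$;*

*(ii) for each color $c$, the join $S$ has a match in $E_c$ if and only if it has one in $D_c$.*

### A. Types

Order the attributes as in Section II-B. A *suffix* is a final segment, possibly empty, of some set $\mathrm{att}(R)$. Suffixes with the same first attribute form a chain. For a nonempty suffix $u$, let $u^-$ be $u$ without its first attribute. Let ${\downarrow}u$ be the set of suffixes contained in $u$ that have the same first attribute as $u$.

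Let $\Delta$ be a nonempty set containing the elements of both databases. For a suffix $s$ and a tuple $d:s\to\Delta$, the *type* $\mathrm{tp}(d)$ records:

- the pairs $(R,c)$ such that $\mathrm{att}(R)=s$ and $d$ belongs to $R$ in $D_c$;
- for each nonempty suffix $u$ with $u^-=s$, the set
$$\mathrm{Ext}_u=\big\{\,(\mathrm{tp}(d'|_{u'}))_{u'\in{\downarrow}u}\ :\ d':u\to\Delta\text{ extends }d\,\big\}.$$

Every $u'$ here starts earlier than $s$. So this is a recursion on the position of the first attribute, with the empty suffix at position $n+1$.

The number of types on a suffix at position at most $i$ is bounded by $b_i$, where $b_0=1$ and $b_i=2^{2m+nb_{i-1}^m}$. Put $b=b_{n+1}$. Then $b\le\mathrm{tower}(O(m+n))$.

### B. A generic labeling

Let $[K]=\{1,\dots,K\}$. A *labeling* $\lambda$ assigns to each tuple $t:s\to[K]$, on each suffix $s$, the type of some tuple $s\to\Delta$. It is *generic* if the following holds:

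> For every set $X$ of attributes, every $t:X\to[K]$, and every choice of a type on each suffix $s\not\subseteq X$, some extension $t'$ of $t$ to all attributes has the chosen labels $\lambda(t'|_s)$.

Choose all labels independently and uniformly. For a fixed requirement, consider the $K$ extensions that are constant outside $X$. They involve disjoint sets of labels, and each succeeds with probability at least $p=b^{-mn}$. There are at most $(K+1)^n/p$ requirements. So the labeling fails to be generic with probability at most
$$(K+1)^n\,p^{-1}(1-p)^K.$$
This is below $1$ for some $K$ polynomial in $n$ and $1/p$. Fix such a $K$ and a generic $\lambda$.

Call the empty tuple *good*. A tuple $t:u\to[K]$ on a nonempty suffix is *good* if $t|_{u^-}$ is good and the family $(\lambda(t|_{u'}))_{u'\in{\downarrow}u}$ belongs to the set $\mathrm{Ext}_u$ recorded in $\lambda(t|_{u^-})$. In $E_c$, the relation $R$ consists of the good tuples on $\mathrm{att}(R)$ whose label records $(R,c)$.

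### C. Proof of Lemma 6

Fix $S$. Let $\Sigma$ consist of the empty suffix and all members of ${\downarrow}u$, where $u$ ranges over the nonempty suffixes of relations in $S$. For $t:\mathrm{att}(S)\to[K]$ and $d:\mathrm{att}(S)\to\Delta$, write $t\sim d$ if $\lambda(t|_s)=\mathrm{tp}(d|_s)$ for all $s\in\Sigma$. We make three observations.

**1.** *If $t\sim d$, then $t$ matches $S$ in $E_c$ if and only if $d$ matches $S$ in $D_c$.*

For each suffix $u$ of a relation in $S$, the tuple $t|_u$ is good. This follows by induction on $|u|$, with $d|_u$ witnessing membership in $\mathrm{Ext}_u$. The labels then record the same pairs $(R,c)$ as the types.

**2.** *For every match $t$ of $S$ in $E_c$ there is $d$ with $t\sim d$.*

We choose the entries of $d$ from the last attribute to the first. At attribute $A$, let $u$ be the largest suffix starting at $A$ of a relation in $S$. It exists by the chain property, and the members of $\Sigma$ starting at $A$ are exactly those of ${\downarrow}u$. Since $u^-\in\Sigma$, we already have $\mathrm{tp}(d|_{u^-})=\lambda(t|_{u^-})$; for empty $u^-$ this holds because there is only one type. As $t|_u$ is good, some value of $d(A)$ gives the required types on all of ${\downarrow}u$.

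**3.** *If $t\sim d$ and $d'$ agrees with $d$ on $X$, then some $t'\sim d'$ agrees with $t$ on $X$. Moreover, every $d'$ has some $t'\sim d'$.*

Apply genericity to $t|_X$, prescribing $\mathrm{tp}(d'|_s)$ on each $s\in\Sigma$ not contained in $X$. On the other members of $\Sigma$ the labels are already right. For the second statement, start from the empty tuple.

These observations give (ii) at once. For (i), let $t$ match $S$ in $E_G$. By 1 and 2, there is a match $d$ in $D_G$ with $t\sim d$. By assumption, some match $d'$ in $D_R$ agrees with $d$ on $X$. By 3 and 1, some match $t'$ in $E_R$ agrees with $t$ on $X$. The other inclusion is symmetric. ∎

### D. Proof of Theorem 2

Replace $Q$ by a minimal equivalent subquery. The hypotheses are preserved, and now every endomorphism of $Q$ fixing the free variables is an automorphism. Let $D_G,D_R$ agree on $\mathcal V$, with $\bar a\in Q(D_G)\setminus Q(D_R)$.

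Form a schema $H$ whose attributes are the variables of $Q$. For each atom $\gamma$ of $Q$ it has a relation $R_\gamma$, interpreted in color $c$ as the set of matches of $\gamma$ in $D_c$. For each free variable $x$ it has a unary relation $U_x$, interpreted in both colors as $\{a_x\}$. This schema is β-acyclic. Its full join has a green match and no red one. Let $E_G,E_R$ be given by Lemma 6.

Define $D'_c$ over the original signature as follows. For each atom $\gamma=R(x_1,\dots,x_k)$ of $Q$ and each tuple $t$ of $R_\gamma$ in $E_c$, include the fact
$$R\big((x_1,t(x_1)),\dots,(x_k,t(x_k))\big).$$
Taking first coordinates maps $D'_c$ homomorphically to the body of $Q$. So a view whose body does not map to that of $Q$ is empty in both new databases.

Any other view is nonempty in $D_G$. It is the product of its connected components, so $D_G,D_R$ agree on each component $W$. For a homomorphism $h$ from $W$ to $Q$, let $W^h$ join the relations $R_{h(\gamma)}$, for the atoms $\gamma$ of $W$, and project onto the images of the free variables.

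Since $h$ is injective, $W^h$ has in each color the answers of $W$ in $D_c$. By Lemma 6(i), $E_G,E_R$ agree on $W^h$. Again by injectivity, a match of $W$ in $D'_c$ is precisely a homomorphism $h$ together with a match of $W^h$ in $E_c$. Hence $D'_G,D'_R$ agree on all the views.

By Lemma 6(ii), $H$ has a match $t$ in $E_G$. It gives an answer $\bar b$ to $Q$ in $D'_G$, with $b_x=(x,t(x))$. Suppose a match $g$ gives the same answer in $D'_R$. The first coordinates of $g$ form an endomorphism $h$ of $Q$ fixing the free variables, hence an automorphism. The second coordinates of $g\circ h^{-1}$ then match every $R_\gamma$ in $E_R$. They also match every $U_x$, since $E_G,E_R$ agree on $U_x$ by (i). This contradicts (ii). ∎

Exhaustive search for a small counterexample now decides determinacy in TOWER under the hypothesis of Theorem 2.

This hypothesis holds in both acyclic cases of Theorem 1. In (a), the only possible homomorphism from a component of a view is the identity. In (b), a homomorphism from a self-join-free view to a Berge-acyclic query is injective on atoms, and on the variables of each atom. It therefore sends a simple path in the variable–atom incidence graph to a walk that never backtracks. In a forest such a walk has distinct ends. So the homomorphism is injective on every connected component.

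> **OUTLINE.** It remains to show that the tower cannot be avoided. We use natural equations over a tree to turn a counter modulo $N$ into a counter modulo $2^N$.

## VII. How High a Tree Can Count

### A. Counters

A *tree* is a schema of binary relations that form a rooted tree on the attributes. All equations in this section are natural.

**Definition 7.** A *counter* consists of a tree $T$ with root $r$ and two further distinguished attributes $x_0,x_1$, a set $\mathcal E$ of equations, marks $Z_0,Z_1$ of sort $r$, and conjunctions of marks $\alpha_0,\alpha_1,\iota$, where $\iota$ includes $\alpha_0$.

Every match of $T\wedge\iota$ *has age $0$*. If $h$ has age $n$ and $p=n\bmod2$, then every match of $T\wedge\alpha_{1-p}$ that agrees with $h$ on $x_p$ *has age $n+1$*. A match may have several ages.

For even $N$, the counter *counts modulo $N$* if the following two conditions hold.

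**(C)** In every model of $\mathcal E$, the root of a match of age $n$ carries $Z_1$ if $N$ divides $n$, and $Z_0$ otherwise.

**(S)** There is a finite *standard model* of $\mathcal E$ with distinct values $\langle v\rangle$ of sort $r$, and values $[v]$ of sort $x_{v\bmod2}$, for $v\in\mathbb Z_N$, such that:

- $\langle v\rangle$ carries $Z_1$ exactly when $v=0$, and $Z_0$ exactly when $v\ne0$;
- $T\wedge\iota$ has a match with root $\langle0\rangle$;
- $T\wedge\alpha_p$ has a match with root $\langle v\rangle$ exactly when $v\equiv p\pmod2$, and every such match sends $x_p$ to $[v]$ and $x_{1-p}$ to $[v-1]$.

The last item has the following consequence in the standard model.

**(†)** $T\wedge\alpha_p$ has a match with $r=\langle v\rangle$ and $x_p=y$ if and only if $T\wedge\alpha_{1-p}$ has one with $r=\langle v+1\rangle$ and $x_p=y$.

To count modulo $2$, take a root with children $x_0,x_1$, no equations, $\iota=\alpha_0=Z_1(r)$ and $\alpha_1=Z_0(r)$. In the standard model, both $\langle0\rangle$ and $\langle1\rangle$ are adjacent to $[0]$ and $[1]$.

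### B. From $N$ to $2^N$

Take two disjoint copies of a counter modulo $N$, distinguished by a superscript $e\in\{0,1\}$. Write $\bar e=1-e$.

The new tree $T'$ has a root $c$ with children $a^0,a^1$. Each $a^e$ has one child $b^e$. The children of $b^e$ are a leaf $m^e$ and the root $r^e$ of the copy $T^e$. Let $U^e$ be the subtree rooted at $a^e$.

A value of $a^e$ is meant to be an *array* of $N$ bits, and its children are its *cells*. Each cell has a position, kept by the old counter, and a *mailbox* $m^e$ whose marks hold the bit. The root joins the array for the current number to the array for its predecessor. An increment keeps the current array and replaces the other one.

With all subscripts ranging over $\{0,1\}$, the new marks are:

- $D_{e,\delta}$ and $Z'_t$ on $c$;
- $\mathrm{Home}$ on each $a^e$, and $\mathrm{Ones}$ on $a^1$;
- $\mathrm{First}_t,\mathrm{Bit}_t,\mathrm{In}_t,\mathrm{Out}_t,\mathrm{Null}_t$ on each $m^e$.

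Marks on different attributes are different symbols. Put $x'_e=a^e$ and
$$\alpha'_e=D_{e,0}(c)\wedge\mathrm{Home}(a^0)\wedge\mathrm{Home}(a^1)\wedge\iota^0\wedge\iota^1,\qquad\iota'=\alpha'_0\wedge\mathrm{Ones}(a^1).$$

Keep the equations of both copies. For all $e,\delta,p,q\in\{0,1\}$, add:

| | over | equation | $X$ |
|---|---|---|---|
| (E1) | $U^e$ | $\mathrm{Home}(a^e)\wedge\alpha^e_p\equiv\mathrm{Home}(a^e)\wedge\alpha^e_{1-p}$ | $a^e,x^e_p$ |
| (E2) | $T'$ | $D_{e,\delta}(c)\wedge\alpha^0_p\wedge\alpha^1_q\equiv D_{e,\delta}(c)\wedge\alpha^0_{1-p}\wedge\alpha^1_{1-q}$ | $m^0,m^1,x^0_p,x^1_q$ |
| (E3) | $T'$ | $D_{e,0}(c)\wedge\alpha^{\bar e}_p\equiv D_{e,1}(c)\wedge\alpha^{\bar e}_{1-p}$ | $m^0,m^1,r^e,x^{\bar e}_p$ |

Equation (E1) gives an array all its cells. Equation (E2) holds two mailboxes fixed while advancing both positions, so that the positions can be compared. Equation (E3) introduces an offset of one. A comparison succeeds when it reaches
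$$K_{e,\delta}=D_{e,\delta}(c)\wedge Z_1(r^0)\wedge Z_1(r^1).$$

Finally, add the following rules for all $e,p,t\in\{0,1\}$. The first two are over $U^e$, the third is over $U^1$, and the others are over $T'$.

- **(R1)** $\mathrm{Home}(a^e)\wedge Z_t(r^e)\to\mathrm{First}_t(m^e)$
- **(R2)** $\mathrm{First}_1(m^e)\to\mathrm{In}_1(m^e)$
- **(R3)** $\mathrm{Ones}(a^1)\to\mathrm{Bit}_1(m^1)$
- **(R4)** $K_{e,0}\wedge\mathrm{Bit}_p(m^{\bar e})\wedge\mathrm{In}_t(m^e)\to\mathrm{Bit}_{p\oplus t}(m^e)\wedge\mathrm{Out}_{p\cdot t}(m^{\bar e})$
- **(R5)** $K_{e,1}\wedge\mathrm{Out}_t(m^{\bar e})\wedge\mathrm{First}_0(m^e)\to\mathrm{In}_t(m^e)$
- **(R6)** $K_{e,1}\wedge\mathrm{Out}_t(m^{\bar e})\wedge\mathrm{First}_1(m^e)\to\mathrm{Null}_t(m^e)$
- **(R7)** $D_{e,0}(c)\wedge\mathrm{Null}_t(m^e)\to Z'_t(c)$

These rules add one in binary, with $\mathrm{In}$ and $\mathrm{Out}$ as the carries.

**Lemma 8.** *The new counter counts modulo $2^N$.*

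*Proof of (S).* Start with the standard models of the two copies. For $w\in\mathbb Z_{2^N}$, with $e=w\bmod2$, and for $s,i\in\mathbb Z_N$ and $\delta\in\{0,1\}$, add:

- an array $a(w,s)$ of sort $a^e$, marked $\mathrm{Home}$ if $s=0$, and $\mathrm{Ones}$ if $w=2^N-1$;
- a mailbox $m(w,i)$ of sort $m^e$;
- a cell $b(w,s,i)$ of sort $b^e$, adjacent to $a(w,s)$, to $m(w,i)$, and to $\langle i+s\rangle$ in copy $e$;
- a root $c(w,s,\delta)$, adjacent to $a(w,s)$ and $a(w-1,s+\delta)$. It carries $D_{e,\delta}$. It also carries $Z'_1$ if $w=0$, and $Z'_0$ otherwise.

Number the bits of $w$ from the least significant, starting at $0$. For $0\le i<N$, the mailbox $m(w,i)$ carries exactly one mark from each of the five pairs, according to this table.

| mark | its subscript is $1$ exactly when |
|---|---|
| First | $i=0$ |
| Bit | bit $i$ of $w$ is $1$ |
| In | $w\equiv0\pmod{2^i}$ |
| Out | $w\equiv-1\pmod{2^{i+1}}$ |
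| Null | $w=0$ |

The old equations still hold, since the copies are unchanged. The new ones follow from (†). To pass from the left side to the right, replace $i$ by $i+1$ in (E1), replace $s$ by $s+1$ in (E2), and replace $\delta=0$ by $\delta=1$ in (E3). Each replacement is reversible and preserves the values on $X$.

Rules (R1), (R2), (R3) and (R7) hold directly by the definitions. In a match of $K_{e,\delta}$ with root $c(w,s,\delta)$, both old roots are $\langle0\rangle$. So its mailboxes are
$$m^{\bar e}=m(w-1,i),\qquad m^e=m(w,i+\delta)$$
for some $i$. When $1$ is added to $w-1$, the carry into position $i$ is $1$ exactly when $w\equiv0\pmod{2^i}$. The carry out of it is $1$ exactly when $w-1\equiv-1\pmod{2^{i+1}}$. This gives (R4) and (R5). In (R6) we have $i=N-1$, and the last carry is $1$ exactly when $w=0$.

Now put $\langle w\rangle'=c(w,0,0)$ and $[w]'=a(w,0)$. The three items of (S) hold. The required matches use the cells with $i=0$, below which the old conjunctions $\iota^e$ have matches.

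*Proof of (C).* In any model, let $g_0,\dots,g_n$ be the sequence of matches witnessing that $g_n$ has age $n$. Put $y_{-1}=g_0(a^1)$ and $y_j=g_j(a^{j\bmod2})$. For $j\ge0$ and $e=j\bmod2$, the value $g_j(c)$ carries $D_{e,0}$ and is adjacent to $y_{j-1}$ and $y_j$.

Each $y_j$, including $y_{-1}$, carries $\mathrm{Home}$. It is the top of a match of $U^{j\bmod2}$ whose old counter has age $0$. By (E1), for each $0\le i<N$ it is the top of a match $u_{j,i}$ whose old counter has age $i$. Let $m_{j,i}$ be the mailbox of that match.

By (C) for the old counter and (R1), $m_{j,0}$ carries $\mathrm{First}_1$ and the other $m_{j,i}$ carry $\mathrm{First}_0$. By (R2), $m_{j,0}$ carries $\mathrm{In}_1$. By (R3), every $m_{-1,i}$ carries $\mathrm{Bit}_1$.

Fix $j\ge0$, $i$ and $\delta$. Put $e=j\bmod2$ and $i'=(i+\delta)\bmod N$. We claim that $T'\wedge K_{e,\delta}$ has a match with mailboxes $m_{j-1,i}$ and $m_{j,i'}$. To find it, combine $g_j(c)$, $u_{j-1,i}$ and $u_{j,i'}$ into a match of $T'$. If $\delta=1$, apply (E3) once, keeping the old match of $T^e$ below the unchanged $r^e$. The ages of the two old counters are now congruent modulo $N$. Apply (E2) until both are divisible by $N$. The mailboxes have not changed, and both old roots carry $Z_1$. This proves the claim.

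We can therefore apply (R4) and (R5), by induction on $j$ and then on $i$. They give $m_{j,i}$ the Bit and In marks of the standard mailbox $m(j,i)$. They give $m_{j-1,i}$ the Out mark of $m(j-1,i)$. Here the first arguments are read modulo $2^N$. Then (R6) gives $m_{n,0}$ the Null mark of $m(n,0)$, and (R7) puts the required $Z'_t$ on $g_n(c)$. ∎

Each application of the construction multiplies the size of the counter by at most a constant. So we can build a counter modulo $N=\mathrm{tower}(k)$ in time $2^{O(k)}$.

### C. Running a machine

Take $k$ and a Minsky machine as in Section II-C. We may run it with counters modulo $N$. We may also replace each decrement by $N-1$ increments, using an auxiliary counter: increment the auxiliary counter once, and then increment both counters until it returns to zero. The program now has only increments, zero tests, and a halting state with no instruction.

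Choose an attribute $B$ of the given schema $H$. Build a tree $T^*$ with a new root $z$. Its children are $B$ and the roots $r^j$ of disjoint counters modulo $N$, one for each counter of the program. Then $H\cup T^*$ is a snowflake extension of $H$. The states of the program are marks of sort $z$.

Keep the equations of the counters, and add the following ones over $T^*$.

- For "$q$: increment counter $j$ and go to $q'$", and for $p=0,1$:
$$q(z)\wedge\alpha^j_p\equiv_X q'(z)\wedge\alpha^j_{1-p},$$
where $X$ consists of $B$, $x^j_p$ and all $r^i$ with $i\ne j$.
- For "$q$: if counter $j$ is zero go to $q_1$, else to $q_0$", and for $t=0,1$:
$$q(z)\wedge Z_t(r^j)\equiv_X q_t(z)\wedge Z_t(r^j),$$
where $X$ consists of $B$ and all $r^i$.

Let $\sigma=q_{\mathrm{init}}(z)\wedge\bigwedge_j\iota^j$ and $\tau=q_{\mathrm{halt}}(z)$.

Suppose the program halts. Starting from a match of the whole schema satisfying $\sigma$, we follow its run with the equations, keeping the old matches below all unchanged roots. After each step, $z$ carries the current state, and the counters have ages congruent to their current values. Condition (C) supplies the marks needed for the tests. The value of $B$ never changes, so the final match extends to $H$. Thus $\sigma$ leads to $\tau$.

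Suppose the program does not halt. Take the standard models of the counters, one value for each attribute of $H$, and one tuple in each relation of $H$. As values of $z$, take all configurations $(q,\bar v)$, with counter values in $\mathbb Z_N$, from which the program does not halt. Mark $(q,\bar v)$ with $q$, and make it adjacent to the value of $B$ and to each $\langle v_j\rangle$.

A configuration with an instruction belongs to this set if and only if its successor does. Together with (S) and (†), this verifies the equations. The model is finite, has a match satisfying $\sigma$, and has none satisfying $\tau$.

Lemma 4 now gives an elementary reduction to project-join determinacy over snowflake extensions of $H$. It is correct in both the finite and the unrestricted case. This completes the proof of Theorem 1. ∎
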